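# A short proof of the Chae–Walker theorem on Bayesian consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chae and Walker showed that a posterior distribution with a Lévy–Prokhorov convergence rate is strongly consistent if it concentrates on densities that are close to their moving averages. We prove this theorem in a few lines, with no auxiliary lemma and no assumption on the true density. The moving averages of all densities in a small Lévy–Prokhorov ball lie above a single function, this function converges to the true density, and a lower bound is all that total variation requires. We also shorten the proof of the accompanying rate theorem, and extend the application to location mixtures with an arbitrary kernel.

**MSC 2020 subject classifications:** Primary 62G20; secondary 62G07, 60B10.

**Keywords and phrases:** Lévy–Prokhorov metric, location mixture, posterior consistency, Scheffé's lemma, total variation.

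## 1. Introduction

This paper concerns the passage from weak to strong consistency in Bayesian density estimation. Our aim is a simple proof of the main theorem of Chae and Walker [5, Theorem 2.1], which makes this passage without entropy calculations.

Let $\mathscr L$ be the set of Lebesgue densities on $\mathbb R$, and let $X_1,X_2,\ldots$ be independent with common density $p_0\in\mathscr L$. Given a prior $\Pi$ on $\mathscr L$, write $\Pi_n=\Pi(\cdot\mid X_1,\ldots,X_n)$. The posterior is *strongly consistent* if, for each $\eta>0$, the mass $\Pi_n(d_V(p_0,p)>\eta)$ tends to zero in probability, where $d_V$ is the total variation metric.

By the theorem of Schwartz [15], weak consistency holds at every density in the Kullback–Leibler support of the prior. Strong consistency may still fail [4], and is usually obtained from entropy conditions [4, 9] or from summability conditions on the prior [17]. Chae and Walker instead compare a density $p$ with its moving average $p_\gamma$ over windows of half-width $\gamma$, using

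$$
d_V(p,p_0)\le d_V(p,p_\gamma)+d_V(p_\gamma,p_{0,\gamma})+d_V(p_{0,\gamma},p_0). \tag{1.1}
$$

The first term is small by hypothesis, and the last by Lebesgue's differentiation theorem and Scheffé's lemma. Their work lies in the middle term. It takes a pointwise comparison lemma, boundedness of $p_0$, a truncation of the real line and a tail estimate for $p_{0,\gamma}$.

Ho and Walker [11] use the same three-term decomposition for the supremum metric. Other conditions that turn weak or Wasserstein convergence of densities into strong convergence appear in [6, 18, 13]. Bariletto and Walker study the oscillations that obstruct this step [1], and obtain consistency under Kullback–Leibler support from control of likelihood ratios [2].

We show that the middle term of (1.1) need not be estimated at all. The usual argument for the last term uses only a lower bound on $p_{0,\gamma}$, and after a slight shortening of the window it applies directly to $p_\gamma$. The ingredients are not new. Applying the Lévy–Prokhorov inequality to an interval is a step in the proof of [5, Lemma 5.1]. Dominating the positive part of a difference of densities is Scheffé's device [14], which is familiar from the $L^1$ theory of kernel estimators; see for example [7]. Our contribution is the observation that these two steps, with Lebesgue's theorem, make up the whole proof.

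### Notation

Densities and their probability measures are written with matching lower and upper case letters, and $\mathbb E$ is expectation under the true distribution. We write $a^+=\max(a,0)$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, and $a_n\ll b_n$ if $a_n/b_n\to0$. Since $\int(p-q)=0$ for $p,q\in\mathscr L$,

$$
d_V(p,q)=\int|p-q|=2\int(p-q)^+. \tag{1.2}
$$

Let $B_\gamma(x)=(x-\gamma,x+\gamma)$ and $A^\epsilon=\bigcup_{x\in A}B_\epsilon(x)$. The Lévy–Prokhorov distance $d_P(p,q)$ is the infimum of those $\epsilon>0$ for which

$$
P(A)\le Q(A^\epsilon)+\epsilon\quad\text{and}\quad Q(A)\le P(A^\epsilon)+\epsilon\qquad\text{for all Borel }A. \tag{1.3}
$$

By monotonicity, (1.3) holds for every $\epsilon>d_P(p,q)$.

## 2. Main results

The moving average of $p\in\mathscr L$ with half-width $\gamma>0$ is

$$
p_\gamma(x)=\frac{P(B_\gamma(x))}{2\gamma},
$$

and $p_{0,\gamma}$ is that of $p_0$. Being the convolution of $p$ with a uniform density, $p_\gamma$ is a density. Lebesgue's differentiation theorem states that $p_\gamma\to p$ almost everywhere as $\gamma\to0$.

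Let $(\epsilon_n)$ and $(\gamma_n)$ be positive sequences. Chae and Walker place two conditions on the posterior. The first is a Lévy–Prokhorov rate,

$$
\mathbb E\,\Pi_n\big(d_P(p_0,p)\ge\epsilon_n\big)\to0. \tag{2.1}
$$

The second is that there are measurable sets $\mathscr L_n\subset\mathscr L$ with

$$
\mathbb E\,\Pi_n(\mathscr L_n^c)\to0\quad\text{and}\quad \sup_{p\in\mathscr L_n}d_V(p,p_{\gamma_n})\to0. \tag{2.2}
$$

**Theorem 2.1.** *Let $p_0$ be any density, and let $\epsilon_n\ll\gamma_n\ll1$. If (2.1) and (2.2) hold, then the posterior is strongly consistent.*

In [5] the theorem has the further hypotheses that $p_0$ is bounded and that, for a constant $C>0$,

$$
P_0(x:|x|>t)\le C/t\qquad\text{for all }t>0. \tag{2.3}
$$

They are described there as a convenience for the proof. We use neither.

The idea is that every $p$ with $d_P(p_0,p)<\epsilon_n$ satisfies $p_{\gamma_n}\ge\ell_n$, for one function $\ell_n\ge0$ that converges to $p_0$ almost everywhere. A density lying above $\ell_n$ has almost no mass left to put anywhere else. No upper bound on $p_{\gamma_n}$ and no control of the tails is therefore needed.

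To verify (2.1), Chae and Walker use the prior mass of the sets

$$
\mathcal K_n=\Big\{p\in\mathscr L:\int p_0\log\frac{p_0}{p}\le\delta_n^2,\ \int p_0\Big(\log\frac{p_0}{p}\Big)^2\le\delta_n^2\Big\}.
$$

The next result is [5, Theorem 2.2]. It plays no part in the proof of Theorem 2.1, but the two are applied together, so we give a short proof of it as well.

**Theorem 2.2.** *Assume (2.3), and let $\Pi(\mathcal K_n)\ge e^{-cn\delta_n^2}$, where $c>0$ and $\delta_n\downarrow0$. Then any $\epsilon_n\gg\delta_n\vee n^{-1/4}$ satisfies (2.1).*

## 3. Illustration

Fix any density $h$. For a probability measure $F$ on $\mathbb R$ and $\sigma>0$, consider the location mixture

$$
p_{F,\sigma}(x)=\int\frac1\sigma\,h\Big(\frac{x-z}{\sigma}\Big)\,dF(z).
$$

**Theorem 3.1.** *Let (2.1) hold with $\epsilon_n\to0$, let $\sigma_n\gg\epsilon_n$, and put $\mathscr L_n=\{p_{F,\sigma}:\sigma\ge\sigma_n\}$, with $F$ unrestricted. If $\mathbb E\,\Pi_n(\mathscr L_n^c)\to0$, then the posterior is strongly consistent.*

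The normal and Student's $t$ cases are Theorems 3.1 and 3.3 of [5], each obtained there from an estimate on the derivative of the kernel. A change of scale replaces these estimates, so $h$ may be discontinuous or unbounded. For the normal kernel, much weaker conditions on the scale are known to suffice under Kullback–Leibler support [2].

## 4. Discussion

One could also shorten the original proof by keeping (1.1) and treating its middle term more efficiently. Ho and Walker [11, Section 5 of the arXiv version] control $\sup_x|p_\gamma(x)-p_{0,\gamma}(x)|$ by the Kolmogorov distance, which is in turn controlled by $d_P$ when $p_0$ is bounded. Alternatively, Strassen's coupling theorem [16] gives $d_V(p_\gamma,p_{0,\gamma})\le2\epsilon+\epsilon/\gamma$ whenever $d_P(p_0,p)<\epsilon$, with no boundedness assumption.

Each of these routes needs a comparison between metrics *in addition to* the fact that $d_V(p_{0,\gamma},p_0)\to0$. The proof below does not take that fact as an input. Indeed, on putting $\epsilon_n=0$, its first paragraph becomes the standard proof of that fact. The whole theorem thus costs one application of (1.3) more than the easiest term of (1.1).

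The argument is best suited to the real line, which is the setting of [5]. In $\mathbb R^d$ the additive error $\epsilon_n$ is divided by the volume of a ball, so the same proof requires $\epsilon_n\ll\gamma_n^d$.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

For $n$ so large that $\epsilon_n<\gamma_n$, define

$$
\ell_n(x)=\left[\frac{P_0(B_{\gamma_n-\epsilon_n}(x))-\epsilon_n}{2\gamma_n}\right]^+
=\left[\Big(1-\frac{\epsilon_n}{\gamma_n}\Big)p_{0,\gamma_n-\epsilon_n}(x)-\frac{\epsilon_n}{2\gamma_n}\right]^+ .
$$

Since $\epsilon_n\ll\gamma_n\ll1$, Lebesgue's differentiation theorem gives $\ell_n\to p_0$ almost everywhere. As $0\le(p_0-\ell_n)^+\le p_0$, dominated convergence gives $\int(p_0-\ell_n)^+\to0$.

If $d_P(p_0,p)<\epsilon_n$, then (1.3) yields $P_0(B_{\gamma_n-\epsilon_n}(x))\le P(B_{\gamma_n}(x))+\epsilon_n$ for all $x$, that is, $p_{\gamma_n}\ge\ell_n$. By the triangle inequality and (1.2),

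$$
d_V(p_0,p)\le 2\int(p_0-\ell_n)^+ + d_V(p_{\gamma_n},p).
$$

By (2.2), the right side tends to zero uniformly over $p\in\mathscr L_n$. Hence, for every $\eta>0$ and all large $n$,

$$
\mathbb E\,\Pi_n\big(d_V(p_0,p)>\eta\big)\le\mathbb E\,\Pi_n\big(d_P(p_0,p)\ge\epsilon_n\big)+\mathbb E\,\Pi_n(\mathscr L_n^c)\to0. \qquad\square
$$

### 5.2. Proof of Theorem 2.2

We partition the line as in [5], but replace the family of tests used there by a single statistic. Statistics of this kind are classical; see Dudley [8] and Barron [3].

Write $\hat P_n$ for the empirical measure and $R_n(p)=\prod_{i=1}^n p(X_i)/p_0(X_i)$. We use two standard inequalities. Hoeffding's inequality [12] states that

$$
P^n\big(\hat P_n(S)\ge P(S)+t\big)\le e^{-2nt^2}
$$

for every Borel set $S$ and $t>0$. Lemma 8.1 of [10], applied to the prior conditioned on $\mathcal K_n$, states that

$$
P_0^n\Big(\int R_n\,d\Pi\le\Pi(\mathcal K_n)\,e^{-2n\delta_n^2}\Big)\le\frac1{n\delta_n^2}. \tag{5.1}
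$$

Increasing $\delta_n$ preserves the hypothesis, and decreasing $\epsilon_n$ strengthens the conclusion. We may therefore assume that $\delta_n\ge n^{-1/4}$ and $\epsilon:=\epsilon_n\le1$.

Cover $[-4C/\epsilon,4C/\epsilon]$ by $N=O(\epsilon^{-2})$ disjoint half-open intervals $I_j$ of length $\epsilon/2$. By (2.3), the uncovered set has $P_0$-mass at most $\epsilon/4$. Let

$$
\Omega_n=\Big\{\sum_{j=1}^N|\hat P_n(I_j)-P_0(I_j)|\le\epsilon/8\Big\}.
$$

Under $P_0$, the sum has expectation at most $\sum_j\sqrt{P_0(I_j)/n}\le\sqrt{N/n}$, which is $o(\epsilon)$ because $n\epsilon^4\to\infty$. Markov's inequality gives $P_0^n(\Omega_n^c)\to0$.

Suppose that $d_P(p_0,p)\ge\epsilon$. Either family of inequalities in (1.3) implies the other, on applying it to the complement of the enlarged set. There is therefore a Borel set $A$ with

$$
P_0(A)>P(A^{\epsilon/2})+\epsilon/2.
$$

Let $S$ be the union of the intervals $I_j$ that meet $A$. Then $S\subset A^{\epsilon/2}$, and so $P_0(S)\ge P_0(A)-\epsilon/4>P(S)+\epsilon/4$. On $\Omega_n$ this forces $\hat P_n(S)>P(S)+\epsilon/8$, whence

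$$
\mathbb E\big[R_n(p)1_{\Omega_n}\big]\le P^n(\Omega_n)\le e^{-n\epsilon^2/32}.
$$

Bayes' formula, (5.1) and Fubini's theorem now give

$$
\mathbb E\,\Pi_n\big(d_P(p_0,p)\ge\epsilon_n\big)\le P_0^n(\Omega_n^c)+\frac1{n\delta_n^2}+e^{(c+2)n\delta_n^2-n\epsilon_n^2/32}\to0. \qquad\square
$$

### 5.3. Proof of Theorem 3.1

Let $h_t$ be the moving average of $h$ with half-width $t$. If $p=p_{F,\sigma}$, then $p_\gamma$ is the same mixture with $h$ replaced by $h_{\gamma/\sigma}$. By Fubini's theorem and a change of variables,

$$
d_V(p,p_\gamma)\le d_V(h,h_{\gamma/\sigma}).
$$

Moreover, $d_V(h,h_t)=2\int(h-h_t)^+\to0$ as $t\to0$, by Lebesgue's differentiation theorem and dominated convergence.

Take $\gamma_n=\sqrt{\epsilon_n(\sigma_n\wedge1)}$, so that $\epsilon_n\ll\gamma_n\ll\sigma_n\wedge1$. Then

$$
\sup_{p\in\mathscr L_n}d_V(p,p_{\gamma_n})\le\sup_{0<t\le\gamma_n/\sigma_n}d_V(h,h_t)\to0,
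$$

and Theorem 2.1 applies. $\square$
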